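\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbf E}
\newcommand{\bp}{\mathbf P}
\newcommand{\cf}{\mathcal F}
\newcommand{\cg}{\mathcal G}
\newcommand{\ch}{\mathcal H}
\newcommand{\ep}{\varepsilon}
\newcommand{\1}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title[Currents and homogenization with fractional noise]{Stationary currents and homogenization for periodic stochastic differential equations with additive fractional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
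We determine the long time behavior of $dY=b(Y)\,dt+dB$, where $b$ is a Lipschitz periodic vector field on $\R^d$ and $B$ is a $d$-dimensional fractional Brownian motion with Hurst parameter $H\ne1/2$. The solution has a deterministic asymptotic velocity. For $H<1/2$ its fluctuations are Brownian, and a component of the limit vanishes only if the corresponding component of $b$ is constant. For $H>1/2$ the scaling is dictated by the response of the velocity to a constant force, whose order of vanishing acts as a Hermite rank. In that range, and for zero velocity, we also derive the homogenized equation. Finally, in contrast with the Brownian case, a periodic potential can produce a nonzero velocity for every $H\neq1/2$, and a generic one does so for $H>1/2$.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this article is the $\R^d$-valued stochastic differential equation (SDE)
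\begin{equation}\label{eq:sde}
Y_t=y_0+\int_0^t b(Y_s)\,ds+B_t,\qquad t\ge0,
\end{equation}
where $y_0\in\R^d$ and $B$ is a fractional Brownian motion (fBm). Thus the $d$ coordinates of $B$ are independent centred Gaussian processes with $B_0=0$ and $\E|B^i_t-B^i_s|^2=|t-s|^{2H}$.

To estimate the drift from observations at times $t_k=k\alpha_n$, where $\alpha_n=\kappa n^{-\alpha}$, $\kappa>0$ and $\alpha\in(0,1)$, Neuenkirch and Tindel \cite{NT} attach to each candidate drift $f$ the statistic
\[
Q_n(f)=\frac1{n\alpha_n^2}\sum_{k=0}^{n-1}\Big(|Y_{t_{k+1}}-Y_{t_k}-\alpha_nf(Y_{t_k})|^2-d\,\alpha_n^{2H}\Big).
\]
Its limit involves the \emph{stationary current}
\begin{equation}\label{eq:current}
j(f)=\lim_{T\to\infty}\frac1T\int_0^T\langle f(Y_t),dY_t\rangle .
\end{equation}
In \cite{NT} the drift is dissipative and $f$ is a gradient, so the chain rule gives $j(f)=0$. The later work \cite{PTV} covers other drifts by avoiding the integral in \eqref{eq:current}. This leaves three questions about the current itself. Does it exist for every $f$? How does the integral fluctuate? Does the current vanish whenever $b$ is a gradient, as it does for $H=1/2$?

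We answer these questions on the torus. The simplest field without a potential is then a constant $f$, for which the integral in \eqref{eq:current} is the displacement of $Y$. Hence the questions contain the problem of periodic homogenization for fBm. Our standing assumption is the following.

\begin{hypothesis}\label{hyp}
We have $H\in(0,1)\setminus\{1/2\}$, and $b:\R^d\to\R^d$ is Lipschitz continuous and periodic with respect to a lattice $\Lambda$ of full rank.
\end{hypothesis}

As the lattice is arbitrary, a noise $\sigma B$ with invertible $\sigma$ is covered by a linear change of variables. To treat all additive functionals at once we introduce some notation.

\begin{notation}
Let $\T=\R^d/\Lambda$, let $\theta_sw=w_{s+\cdot}-w_s$, and let $\iota$ be the path $t\mapsto t$. An \emph{observable} is a measurable real function $G(x,w)$ of $x\in\T$ and of a continuous path $(w_t)_{t\in[0,1]}$ starting at $0$, such that $|G(x,w)|\le C(1+|w|_\lambda)^N$ for some $C$, $N\in\mathbb N$ and $\lambda\in(0,H)$. Here $|\cdot|_\lambda$ is the H\"older seminorm. For $F\in\R^d$ we write $Y^F$ for the solution of \eqref{eq:sde} with drift $b+F$. The symbol $\Rightarrow$ denotes convergence in law, locally uniformly in $t$.
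\end{notation}

\begin{theorem}\label{thm:response}
Assume Hypothesis \ref{hyp}. For every observable $G$ and every $F\in\R^d$, the limit
\[
\rho_G(F)=\lim_{n\to\infty}\frac1n\sum_{k=0}^{n-1}G\big(Y^F_k,\theta_kB+F\iota\big)
\]
exists almost surely, is deterministic and does not depend on $y_0$. The function $\rho_G$ is of class $C^\infty$. If $H>1/2$, it extends to an entire function on $\mathbb C^d$.
\end{theorem}

In particular, time averages of a bounded function $g$ on $\T$ converge to $\nu(g)$, where $\nu$ is the stationary law on $\T$. For $H>1/2$, the current \eqref{eq:current}, defined by a Young integral, exists for all Lipschitz periodic $f$. We can also define the velocity and the \emph{mobility matrix}
\[
v(F)=\lim_{t\to\infty}\frac{Y^F_t}{t},\qquad v=v(0),\qquad \mu=\Big(\frac{\partial v_i}{\partial F_k}(0)\Big)_{i,k\le d}.
\]
Our two main results describe the fluctuations around $vt$. For $H<1/2$ the noise is subdiffusive, but every nonconstant periodic drift turns it into ordinary diffusion.

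\begin{theorem}\label{thm:rough}
Assume Hypothesis \ref{hyp} and $H<1/2$. As $T\to\infty$,
\[
T^{-1/2}\,(Y_{Tt}-vTt)\Rightarrow D^{1/2}\beta_t,
\]
where $\beta$ is a standard Brownian motion and $D$ is a nonnegative definite matrix. For $e\in\R^d$ we have $\langle e,De\rangle=0$ if and only if $\langle e,b\rangle$ is constant.
\end{theorem}

For $H>1/2$ the answer is read off from the function $v(F)$. When $r(1-H)<1/2$, we write $\mathbf Z^r_t=\int_0^t{:}\dot B_s^{\otimes r}{:}\,ds$ for the tensor valued Hermite process of order $r$, see Section \ref{sec:limit}. Thus $\mathbf Z^1=B$, and $\mathbf Z^2$ is of Rosenblatt type.

\begin{theorem}\label{thm:smooth}
Assume Hypothesis \ref{hyp} and $H>1/2$.

\smallskip\noindent
\emph{(i)} For every $\gamma>\max(1/2,2H-1)$,
\[
T^{-\gamma}\sup_{t\le T}|Y_t-vt-\mu B_t|\to0\quad\text{in probability.}
\]
In particular $T^{-H}(Y_{Tt}-vTt)\Rightarrow\mu B_t$.

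\smallskip\noindent
\emph{(ii)} Let $e\ne0$. There is a smallest $r\ge1$ for which the $r$-th derivative $A$ of $F\mapsto\langle e,v(F)\rangle$ at $0$ is not zero. With $S_t=\langle e,Y_t-vt\rangle$ and a scalar standard Brownian motion $\beta$, we have
\begin{align*}
T^{r(1-H)-1}S_{Tt}&\Rightarrow\langle A,\mathbf Z^r_t\rangle/r! &&\text{if } r(1-H)<1/2,\\
(T\log T)^{-1/2}S_{Tt}&\Rightarrow\big(2H^r(2H-1)^r/r!\big)^{1/2}|A|\,\beta_t&&\text{if } r(1-H)=1/2,\\
T^{-1/2}S_{Tt}&\Rightarrow\varsigma\beta_t\quad\text{for some }\varsigma>0&&\text{if } r(1-H)>1/2.
\end{align*}
Here $|A|$ is the Hilbert--Schmidt norm.

\smallskip\noindent
\emph{(iii)} If $d=1$ then $\mu>0$. If $\operatorname{div}b=0$ then $\mu$ is the identity. For $d=3$ there is a smooth $b$ for which $\mu$ is singular, so that $r\ge2$ for some $e$.
\end{theorem}

The same three regimes occur for every observable, with $\rho_G$ in place of $\langle e,v\rangle$ and with $\varsigma\ge0$; see Proposition \ref{prop:general}. This gives the fluctuations of the integral in \eqref{eq:current}.

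Adding a slowly varying drift leads to an effective equation.

\begin{theorem}\label{thm:hom}
Assume Hypothesis \ref{hyp}, $H>1/2$ and $v=0$. Let $a:\R^d\to\R^d$ be bounded and Lipschitz, and let $X^\ep_0=X_0=x_0$ and
\[
dX^\ep_t=\ep^{1-1/H}\,b(X^\ep_t/\ep)\,dt+a(X^\ep_t)\,dt+dB_t,\qquad
dX_t=\mu\,a(X_t)\,dt+\mu\,dB_t .
\]
Then $\sup_{t\le1}|X^\ep_t-X_t|\to0$ in probability as $\ep\to0$.
\end{theorem}

Compare this with the case $H=1/2$ and $b=\nabla U$ with $U$ periodic. There the convergence holds in law, and the effective noise coefficient is $\mu^{1/2}$ instead of $\mu$. Moreover, the condition $v=0$ is then automatic, by reversibility. This last fact fails for every other value of $H$.

\begin{theorem}\label{thm:ratchet}
Let $\Lambda=2\pi\Z^d$ and $H\ne1/2$.

\smallskip\noindent
\emph{(i)} Let $U(x)=\cos x_1+\cos mx_1+\sin(m+1)x_1$, where the integer $m$ is large enough depending on $H$. The first component of the velocity of $b=\lambda\nabla U$ equals $c_{H,m}\lambda^3+O(\lambda^4)$ as $\lambda\to0$, with $c_{H,m}>0$ for $H<1/2$ and $c_{H,m}<0$ for $H>1/2$.

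\smallskip\noindent
\emph{(ii)} If $H>1/2$, the potentials $U$ for which $b=\nabla U$ has nonzero velocity form an open dense subset of $C^2(\T)$.
\end{theorem}

For the statistic we started from, the consequence is as follows.

\begin{corollary}\label{cor}
Assume Hypothesis \ref{hyp} and $H>1/2$. For every Lipschitz periodic vector field $f$, almost surely,
\[
Q_n(f)-Q_n(b)\to\nu(|f|^2)-\nu(|b|^2)-2j(f-b).
\]
\end{corollary}

The last term is absent in \cite{NT}. Since $j(e)=\langle e,v\rangle$ for constant $e$, Theorem \ref{thm:ratchet} shows that it can be nonzero even when the true drift derives from a periodic potential.

\smallskip
These results relate to earlier work in the following way.

\smallskip\noindent
(i) For $H=1/2$ periodic homogenization is classical \cite{BLP,Bh}. It rests on a cell problem for the generator, which is not available for other $H$. The closest fractional result that we know is due to Komorowski, Novikov and Ryzhik \cite{KNR}, who obtain a diffusive limit for periodic shear flows when $H<1/2$. In a shear flow the displacement is an explicit functional of fBm. In \cite{HL} and \cite{GL} the fast variable is, respectively, a Markov process independent of the fBm and a fractional Ornstein--Uhlenbeck process. Here it solves a general nonlinear equation driven by the fBm itself.

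\smallskip\noindent
(ii) The ergodic theory of fractional SDEs goes back to Hairer \cite{Ha}. Differentiability of stationary averages is raised in \cite{NT} in connection with identifiability, with reference to the Markovian theory of \cite{HM}. Theorem \ref{thm:response} and Lemma \ref{lem:analytic} are results of this kind, and they need no contraction.

\smallskip\noindent
(iii) The three regimes of Theorem \ref{thm:smooth} are those known for functions of Gaussian sequences \cite{BM,DM,Ta}. Measuring the rank by derivatives of a shifted mean, and using martingale projections for the reduction, are ideas of Ho and Hsing \cite{HH} and Wu \cite{Wu} for functions of linear processes. Our contribution is to carry them over to \eqref{eq:sde}, whose stationary solution need not even be a function of the noise.

\smallskip\noindent
(iv) Directed motion in a periodic potential under nonequilibrium noise is known in physics as the ratchet effect \cite{Re}. For fractional noise it was observed in simulations by Ai, He and Zhong \cite{AHZ}, together with the change of sign across $H=1/2$.

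\smallskip
The scope of the results has some limits.

\smallskip\noindent
(a) The noise is additive and nondegenerate, and the drift is periodic. We use these properties to make Proposition \ref{prop:forget} uniform over all deterministic forcings.

\smallskip\noindent
(b) Theorems \ref{thm:hom} and \ref{thm:ratchet}(ii) are proved for $H>1/2$ only. We also do not determine which values $r\ge2$ occur in Theorem \ref{thm:smooth}(ii).

\smallskip
A basic example is $dY_t=-\lambda\sin Y_t\,dt+dB_t$ on the real line, for which $v=0$ by symmetry. If $H<1/2$, then $Y_t$ is of order $t^H$ for $\lambda=0$, but of order $t^{1/2}$ for every $\lambda\ne0$. So the potential wells speed up the spreading in the long run. If $H>1/2$, then $Y_t=\mu B_t+o(t^H)$ in probability, with $\mu>0$.

\smallskip
Section \ref{sec:aux} collects the tools, chiefly a loss of memory estimate. Theorems \ref{thm:response}--\ref{thm:smooth} are proved in Section \ref{sec:main}, Theorem \ref{thm:hom} in Section \ref{sec:hom}, and the remaining statements in Section \ref{sec:ratchet}.

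\section{Auxiliary Results}\label{sec:aux}

The letters $c,C$ stand for positive constants that may change from line to line. We write $\|\cdot\|_2$ for the norm of $L^2(\bp)$, and $\|\cdot\|$ for the norm of $L^2(\R)$ and for operator norms. For a continuous path $w$ with $w_0=0$, let $\Phi_t(x,w)$ be the solution of \eqref{eq:sde} with $y_0=x$ and with $w$ in place of $B$. This map commutes with lattice translations, so it also acts on $\T$.

\subsection{Wiener Representation and Shifts of the Noise}
Following \cite{MVN}, we write
\begin{equation}\label{eq:mvn}
B_t=c_H\int_\R\big((t-u)_+^{H-1/2}-(-u)_+^{H-1/2}\big)\,dW_u,\qquad t\in\R,
\end{equation}
with a two-sided Wiener process $W$. The kernels in \eqref{eq:mvn} span a dense subspace of $L^2(\R)$, so $B$ and $W$ generate the same completed $\sigma$-field. Let $\cg_s$ be generated by the increments of $W$ before time $s$. On $\R_+$ we have
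\[
\theta_sB=R^s+M^s,\qquad R^s_t=c_H\int_s^{s+t}(s+t-u)^{H-1/2}\,dW_u,
\]
where $M^s$ is $\cg_s$-measurable, while $R^s$ is independent of $\cg_s$ and has the law of $R:=R^0$.

For $p\le3$, times $s_1>\dots>s_{p+1}$ and real $q_i$, we have the local nondeterminism bound
\begin{equation}\label{eq:lnd}
\operatorname{Var}\Big(\sum_{i\le p}q_i(B^1_{s_i}-B^1_{s_{i+1}})\,\Big|\,\cg_{s_{p+1}}\Big)\ge c\sum_{i\le p}q_i^2(s_i-s_{i+1})^{2H}.
\end{equation}
Indeed, the conditional covariance matrix of the normalized increments has bounded entries. Its determinant is a product of conditional variances, which are bounded below because $\E|R_t|^2=ct^{2H}$.

Call $\psi$ a \emph{smooth shift} if $\psi'\in C_c^\infty(\R)$, and put
\[
\tilde\psi(t)=c_H'\int_{-\infty}^t(t-u)^{1/2-H}\psi''(u)\,du .
\]
By the semigroup property of fractional integrals, $c_H'$ can be chosen so that adding $\tilde\psi\,dt$ to $dW$ adds $\psi-\psi(0)$ to $B$. The function $\tilde\psi$ is bounded and vanishes to the left of the support of $\psi'$. Integrating by parts once or twice, we get as $t\to\infty$
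\begin{equation}\label{eq:tail}
\tilde\psi(t)=O(t^{-1/2-H}),\qquad\text{and}\qquad\tilde\psi(t)=O(t^{-3/2-H})\ \text{ if }\psi\in C_c^\infty(\R).
\end{equation}
Plancherel's identity gives
\begin{equation}\label{eq:planch}
\|\tilde\psi\|^2=C\int_\R|\xi|^{2H-1}\,|\widehat{\psi'}(\xi)|^2\,d\xi .
\end{equation}
By scaling, if $\psi'(t)=\varphi(t/L)$ with $\varphi$ supported in $[-1,3]$, then
\begin{equation}\label{eq:scale}
\|\tilde\psi\|\le CL^{1-H}\sup|\varphi'| .
\end{equation}
Smooth shifts that vanish on $\R_-$ belong to the Cameron--Martin space of $R$. Hence on each interval $[0,m]$ the law of $R$ has full support among continuous paths starting at $0$.

\subsection{Loss of Memory}
We extract independent kicks from the noise and freeze what remains. The position on the torus then becomes a Markov chain satisfying Doeblin's condition.

Let $\ell$ be a Lipschitz constant of $b$, and fix $\delta\in(0,1]$ with $e^{\ell\delta}\le3/2$. Fix a smooth nondecreasing $\psi_0$ that equals $0$ on $\R_-$ and $1$ on $[\delta,\infty)$. Set $\eta=1$ if $H>1/2$, and $\eta=H/2$ if $H<1/2$.

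\begin{lemma}\label{lem:kicks}
There is $s_0>0$ with the following property. For each $L\ge1$ there are $K\ge cL^\eta$ times $0=u_1<\dots<u_K\le L-\delta$, at least $\delta$ apart, such that on $\R_+$
\[
R\overset{\mathrm{law}}=R'+\sum_{i=1}^K\gamma_i\,\psi_0(\cdot-u_i).
\]
Here the $\gamma_i$ are independent $\mathcal N(0,s_0^2I)$ vectors, and $R'$ is a continuous Gaussian process independent of them. For $H>1/2$ one can take $u_i=(i-1)\delta$ and $K=\lfloor L/\delta\rfloor$.
\end{lemma}

\begin{proof}
It suffices to consider one coordinate. Put $\psi_i=\psi_0(\cdot-u_i)$. We claim that the Gram matrix of the $\tilde\psi_i$ has norm at most some $C_0$ independent of $L$.

For $H>1/2$ this follows from \eqref{eq:planch}, since $|\xi|^{2H-1}\le1+\xi^2$ and the $\psi_i'$ have nonoverlapping supports. For $H<1/2$ take $u_i=(i-1)\sqrt L$ and $K=\lfloor L^{H/2}\rfloor$. By \eqref{eq:tail}, each off-diagonal entry is bounded by
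$\|\tilde\psi_0\|\,\|\tilde\psi_0\1_{[\sqrt L,\infty)}\|\le CL^{-H/2}$. So the absolute row sums are bounded, and the claim follows.

If a finite sum $\sum_ka_kR_{\tau_k}$ equals $\int h\,dW$, then $\sum_ka_k\psi_i(\tau_k)=\langle h,\tilde\psi_i\rangle$. The claim gives $\sum_i\langle h,\tilde\psi_i\rangle^2\le C_0\|h\|^2$. With $s_0^2=1/C_0$, the kernel $\E R_sR_t-s_0^2\sum_i\psi_i(s)\psi_i(t)$ is therefore nonnegative definite. Let $R'$ be centred Gaussian with this covariance. Its increments have smaller variance than those of $R$, so it has a continuous version.
\end{proof}

\begin{lemma}\label{lem:doeblin}
There is $p_0>0$ such that, for all $x$ and all continuous $w$, the law of $\Phi_\delta(x,w+\gamma_1\psi_0)$ on $\T$ dominates $p_0$ times the uniform law.
\end{lemma}

\begin{proof}
Write $\Phi_\delta(x,w+z\psi_0)=x+w_\delta+z+A(z)$. By Gronwall's lemma, $A$ has Lipschitz constant at most $e^{\ell\delta}-1\le1/2$. So $z\mapsto\Phi_\delta$ is a bijection of $\R^d$ with Lipschitz constant $3/2$, and its inverse has Lipschitz constant $2$. Lift a Borel subset of $\T$ to a set $E$ in the lattice cell containing the image of $z=0$. The preimage of $E$ lies in a fixed ball, and its volume is at least $(2/3)^d|E|$. On that ball the density of $\gamma_1$ is bounded below.
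\end{proof}

\begin{proposition}\label{prop:forget}
Let $g$ be a deterministic continuous path with $g_0=0$, and let $w=R+g$. Let $G$ be measurable on $\T\times C(\R_+;\R^d)$, with $|G(x,\cdot)|\le\bar G$ for all $x$ and $\E\bar G(\theta_Lw)<\infty$. Then for all $x,x'$,
\[
\big|\E\,G(\Phi_L(x,w),\theta_Lw)-\E\,G(\Phi_L(x',w),\theta_Lw)\big|\le Ce^{-cL^\eta}\,\E\,\bar G(\theta_Lw).
\]
The constants depend only on $H$, $\Lambda$ and $\ell$.
\end{proposition}

\begin{proof}
We may assume $L\ge1$. Use Lemma \ref{lem:kicks} and condition on $R'$. All kicks are constant after time $L$, so $\theta_Lw$ is now deterministic. The positions on $\T$ at times $u_1,\dots,u_K,L$ form an inhomogeneous Markov chain, whose kernels do not depend on the initial point. By Lemma \ref{lem:doeblin}, each kernel contracts the total variation distance by the factor $1-p_0$. So the conditional expectations differ by at most $2(1-p_0)^K\bar G(\theta_Lw)$. Now integrate over $R'$.
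\end{proof}

\subsection{Ergodic Properties of the SDE}\label{sec:ergodic}
Start the equation at an independent time, uniformly distributed on $[-n,0]$, and extend the solution as a constant before that time. Since $\T$ is compact and $b$ is bounded, the joint laws of $W$, $B$ and the $\T$-valued solution are tight as $n\to\infty$. Any limit point yields a solution $(\overline Y_t)_{t\in\R}$ on $\T$ that is stationary jointly with the increments of $W$. Moreover, the increments of $W$ after time $s$ are independent of
\[
\cf_s=\cg_s\vee\sigma(\overline Y_u,\ u\le s).
\]
We denote by $\nu$ the law of $\overline Y_0$.

\begin{lemma}\label{lem:erg}
The $\sigma$-field $\bigcap_s\cf_s$ is trivial, so the time one shift is ergodic. For every $y_0$, the laws of $(Y_L,\theta_LB)$ and $(\overline Y_L,\theta_LB)$ on $\T\times C(\R_+;\R^d)$ are within $Ce^{-cL^\eta}$ in total variation.
\end{lemma}

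\begin{proof}
For the second claim, condition on $\cf_0$ and apply Proposition \ref{prop:forget} with $g=M^0$.

For the first claim, note that bounded variables $Z=G(\overline Y_{-n},\theta_{-n}B)$, with $G$ as in that proposition and $n\ge0$, are dense in $L^2(\cf_\infty)$. By the same argument, $\E[Z|\cf_{-n-L}]$ is within $Ce^{-cL^\eta}$ of a $\cg_{-n-L}$-measurable variable. Its limit as $L\to\infty$ is thus measurable with respect to every $\cg_s$, and is constant by Kolmogorov's zero-one law.
\end{proof}

The limits in Theorems \ref{thm:response}--\ref{thm:smooth} are not affected if we discard the time interval $[0,L]$ for a fixed $L$. Letting $L\to\infty$ in Lemma \ref{lem:erg}, we see that it suffices to prove them for the stationary solution. It also suffices to consider integer times, because the largest oscillation of $Y$ over the unit intervals in $[0,T]$ is almost surely $O(\sqrt{\log T})$.

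\subsection{Limit Theorems for Stationary Sequences}\label{sec:limit}
Let $G$ be an observable, and put
\[
X_k=G(\overline Y_k,\theta_kB)-\E\,G(\overline Y_0,B),\qquad S_n=\sum_{k=0}^{n-1}X_k,\qquad P_j=\E[\,\cdot\,|\cf_j]-\E[\,\cdot\,|\cf_{j-1}].
\]
By Lemma \ref{lem:erg} we have the orthogonal decomposition $X_k=\sum_{j\le k+1}P_jX_k$. We use Hannan's invariance principle \cite{Han,DMV}.

\begin{proposition}\label{prop:hannan}
If $\sum_k\|P_0X_k\|_2<\infty$, then $n^{-1/2}S_{\lfloor nt\rfloor}\Rightarrow\varsigma\beta_t$, where $\varsigma=\|\sum_{k\in\Z}P_0X_k\|_2$. Moreover, $S_n$ is within $o(\sqrt n)$ in $L^2$ of a martingale with stationary ergodic increments. Hence the convergence holds jointly for finitely many such observables.
\end{proposition}

If instead $\|P_0X_k\|_2=O(k^{-p})$ with $1/2<p<1$, then $|\E X_0X_n|\le Cn^{1-2p}$, and so $\|S_n\|_2\le Cn^{3/2-p}$. The dyadic bound $\|\max_{k\le2^m}|S_k|\|_2\le\sum_{i\le m}2^{(m-i)/2}\|S_{2^i}\|_2$ then gives
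\begin{equation}\label{eq:max}
\big\|\max_{k\le n}|S_k|\big\|_2\le Cn^{3/2-p}.
\end{equation}

Finally, we need the limits of Wick powers of the increments of $B$.

\begin{proposition}\label{prop:hermite}
Let $H>1/2$, let $A$ be a symmetric $r$-tensor, and put $V_n=\sum_{k=0}^{n-1}{:}(B_{k+1}-B_k)^{\otimes r}{:}$.

\smallskip\noindent
\emph{(i)} If $r(1-H)<1/2$, then $n^{r(1-H)-1}V_{\lfloor nt\rfloor}$ converges in law to a continuous process $\mathbf Z^r$, which is nondegenerate in the sense that $\langle A,\mathbf Z^r_1\rangle\not\equiv0$ for $A\ne0$.

\smallskip\noindent
\emph{(ii)} If $r(1-H)=1/2$, then
$(n\log n)^{-1/2}\langle A,V_{\lfloor nt\rfloor}\rangle\Rightarrow(2\,r!\,H^r(2H-1)^r)^{1/2}|A|\,\beta_t$.
\end{proposition}

For $d=1$ see \cite{DM,Ta} and \cite{BM}. By polarization, $\langle A,V_n\rangle$ is a linear combination of scalar Hermite variations. Their joint convergence holds in (i) because, after rescaling time, they converge in $L^2$ \cite{BN}. In (ii) it follows from the theorem of Peccati and Tudor \cite{PT}.

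\section{Proof of Theorems \ref{thm:response}, \ref{thm:rough} and \ref{thm:smooth}}\label{sec:main}

Fix an observable $G$. For integers $L\ge1$ define
\[
Z_L(w)=G\big(\Phi_L(0,w),\theta_Lw\big),\qquad \rho_L(F)=\E\,Z_L(B+F\iota).
\]
The functional $Z_L$ depends only on the restriction of $w$ to $[0,L+1]$, and $\|Z_L(B)\|_2$ is bounded in $L$. Fix a smooth $\varphi$ that is supported in $[-1,3]$ and equals $1$ on $[0,2]$. Let $\chi_L$ be a smooth shift with $\chi_L'=\varphi(\cdot/L)$. By \eqref{eq:scale}, $\|\tilde\chi_L\|\le CL^{1-H}$. The Cameron--Martin formula gives
\begin{equation}\label{eq:cm}
\rho_L(F)=\E\Big[Z_L(B)\exp\Big(F\cdot\int\tilde\chi_L\,dW-\tfrac12\|\tilde\chi_L\|^2\,F\cdot F\Big)\Big].
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:response}]
The limit $\rho_G(F)$ exists by Birkhoff's theorem and Section \ref{sec:ergodic}, applied to $b+F$, and it equals the stationary mean. Proposition \ref{prop:forget} with $g=M^0+F\iota$ gives, for real $F$,
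\[
|\rho_L(F)-\rho_G(F)|\le C(1+|F|)^Ne^{-cL^\eta}.
\]
Formula \eqref{eq:cm} extends $\rho_L$ to an entire function, and for real $F,F'$ it shows that
\[
|\rho_L(F+iF')|\le C(1+|F|)^N\exp\big(CL^{2-2H}|F'|^2\big).
\]
Apply the three lines theorem to $z\mapsto(z+i)^{-N}(\rho_{L+1}-\rho_L)(F+zF')$ on the strip $0\le\operatorname{Im}z\le2$, and evaluate at $z=i$. This yields
\begin{equation}\label{eq:three}
|(\rho_{L+1}-\rho_L)(F+iF')|\le C(1+|F|+|F'|)^N\exp\big(-cL^\eta+CL^{2-2H}|F'|^2\big).
\end{equation}
If $H>1/2$, then $\eta=1>2-2H$. The right side is summable in $L$, locally uniformly on $\mathbb C^d$, so $\rho_G$ is entire.

For any $H$, use \eqref{eq:three} in Cauchy's estimate on polydiscs of radius $1/L$, and sum over $L$. It follows that $\rho_G$ is smooth and that, for each $q$,
\begin{equation}\label{eq:deriv}
|\nabla^q\rho_L(0)-\nabla^q\rho_G(0)|\le C_q\,e^{-cL^\eta}. \qedhere
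\end{equation}
\end{proof}

The next lemma is the central estimate. Its idea is that, over a short window, the remote past of the noise acts like a constant force.

\begin{lemma}\label{lem:proj}
Let $r\ge1$, and suppose that $\nabla^q\rho_G(0)=0$ for $1\le q<r$. Then for every $\ep>0$ and $n\ge1$,
\[
\|P_0X_n\|_2\le C_\ep\,n^\ep\big(n^{-1/2-r(1-H)}+n^{H-5/2}\big).
\]
\end{lemma}

\begin{proof}
Let $n$ be large. Put $L=\lceil n^{\ep'}\rceil$ with $\ep'>0$ small, and $t=n-L\ge2L$. By Proposition \ref{prop:forget}, the conditional expectations of $G(\overline Y_L,\theta_LB)$ and $Z_L(B)$ given $\cf_0$ differ by $O(e^{-cL^\eta})$ in $L^2$. Stationarity gives
\begin{equation}\label{eq:reduce}
\|P_0X_n\|_2=\|P_{-t}X_L\|_2\le\|P_{-t}Z_L(B)\|_2+Ce^{-cL^\eta}.
\end{equation}

\smallskip\noindent
\emph{Step 1: the first chaos.} Let $\ch\subset L^2(\R;\R^d)$ be the closed span of the kernels of the increments of $B$ in $[0,L+1]$. For $k\in\ch$ set $m(k)=\int k\tilde\chi_L\in\R^d$, so that $|m(k)|\le CL\|k\|$. Put $h(u)=c_H(H-\frac12)|u|^{H-3/2}$. We claim that for almost all $u\le-t$,
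\begin{equation}\label{eq:rankone}
|k(u)-h(u)m(k)|\le CL^2|u|^{H-5/2}\|k\|.
\end{equation}
It is enough to consider the kernel $k$ of $\int\langle\phi,dB\rangle$, where $\phi$ is a step function supported in $[0,L+1]$. Then $k(u)=\int\phi(s)h(s-u)\,ds$ by \eqref{eq:mvn}. Also $\int\phi\psi'=\int k\tilde\psi$ for every smooth shift $\psi$, and in particular $m(k)=\int\phi$. Now take
\[
\psi'(s)=\varphi(s/L)\big(h(s-u)-h(u)\big).
\]
The left side of \eqref{eq:rankone} equals $|\int k\tilde\psi|$, and \eqref{eq:scale} gives $\|\tilde\psi\|\le CL^{2-H}|u|^{H-5/2}$. This proves the claim.

Define operators from $\ch$ to $L^2(\R;\R^d)$ by
\[
\Pi k=\1_{(-\infty,-t]}\,k,\qquad\hat\Pi k=\1_{(-\infty,-t]}\,h\,m(k),
\]
and define $\Pi',\hat\Pi'$ in the same way with $-t-1$ in place of $-t$. By \eqref{eq:rankone}, all four have norm at most $CLt^{H-1}\le1/2$. Furthermore
\begin{gather*}
\|\Pi-\Pi'\|+\|\hat\Pi-\hat\Pi'\|\le CLt^{H-3/2},\qquad
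\|\Pi-\hat\Pi\|+\|\Pi'-\hat\Pi'\|\le CL^2t^{H-2},\\
\|(\Pi-\Pi')-(\hat\Pi-\hat\Pi')\|\le CL^2t^{H-5/2}.
\end{gather*}

\smallskip\noindent
\emph{Step 2: all chaoses.} Write $Z_L(B)=\sum_qI_q(z_q)$, with multiple Wiener integrals $I_q$ and symmetric $z_q\in\ch^{\otimes q}$. Then
\[
P_{-t}Z_L(B)=\sum_{q\ge1}I_q\big((\Pi^{\otimes q}-\Pi'^{\otimes q})z_q\big),
\]
where
\[
\Pi^{\otimes q}-\Pi'^{\otimes q}=\sum_{i=0}^{q-1}\Pi^{\otimes i}\otimes(\Pi-\Pi')\otimes\Pi'^{\otimes(q-1-i)}.
\]
Uniformly in $q\ge r$, the norm of this operator is at most
\[
C(Lt^{H-1})^{r-1}Lt^{H-3/2}=CL^rt^{-1/2-r(1-H)}.
\]
By orthogonality, the same bound holds for the total contribution of the chaoses $q\ge r$.

For $1\le q<r$, replace $\Pi,\Pi'$ by $\hat\Pi,\hat\Pi'$ in the telescoping sum, one factor at a time. The error is $O(L^3t^{H-5/2})$. What remains is bounded by $C|m^{\otimes q}z_q|$. By \eqref{eq:cm}, $\rho_L(F)=\sum_q\langle m^{\otimes q}z_q,F^{\otimes q}\rangle$. Hence $m^{\otimes q}z_q=\nabla^q\rho_L(0)/q!$, which is $O(e^{-cL^\eta})$ by \eqref{eq:deriv} and our assumption. Inserting these bounds in \eqref{eq:reduce} and choosing $\ep'$ small proves the lemma.
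\end{proof}

\begin{proposition}\label{prop:general}
Let $G$ be an observable, and let $r=\inf\{q\ge1:\nabla^q\rho_G(0)\ne0\}$, with $\inf\emptyset=\infty$. If $r(1-H)>1/2$, then Proposition \ref{prop:hannan} applies to $G$. If $r(1-H)\le1/2$, then $S_{\lfloor Tt\rfloor}$ satisfies the corresponding limit in Theorem \ref{thm:smooth}(ii), with $A=\nabla^r\rho_G(0)$.
\end{proposition}

\begin{proof}
In the first case, the bound of Lemma \ref{lem:proj} is summable. (If $r=\infty$, use the lemma with a large finite $r$.)

In the second case $H>1/2$. Consider the observable $G_r(x,w)=\langle A,{:}w_1^{\otimes r}{:}\rangle/r!$, with Wick powers taken for the standard Gaussian law. Its response is $\rho_{G_r}(F)=\langle A,F^{\otimes r}\rangle/r!$. So Lemma \ref{lem:proj} applies to $G-G_r$ with $r+1$ in place of $r$. By \eqref{eq:max}, the maximum of the first $n$ centred partial sums of $G-G_r$ is, in $L^2$,
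\begin{equation}\label{eq:error}
O(n^\gamma)\quad\text{for every }\gamma>\max\big(1/2,\,1-(r+1)(1-H)\big).
\end{equation}
This is negligible if $r(1-H)<1/2$. If $r(1-H)=1/2$, Proposition \ref{prop:hannan} applies to $G-G_r$, so the maximum is $O(\sqrt n)$ in probability and is again negligible. Proposition \ref{prop:hermite} gives the limit for $G_r$.
\end{proof}

The displacement corresponds to the observable $G_e(x,w)=\langle e,\Phi_1(x,w)-x\rangle$, whose response is $\langle e,v(F)\rangle$. We now show that its Brownian limit does not degenerate.

\begin{lemma}\label{lem:nondeg}
Suppose that $\sum_k\|P_0X_k\|_2<\infty$ for $G=G_e$, and that $\langle e,b\rangle$ is not constant. Then $\varsigma>0$.
\end{lemma}

\begin{proof}
We construct two temporary perturbations of the noise whose effects on the mean displacement differ forever. Then we show that this is impossible if $\varsigma=0$.

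\smallskip\noindent
\emph{Step 1.} By Proposition \ref{prop:forget} there is $C_1$ such that, for all $x,x'$ and $g$,
\begin{equation}\label{eq:C1}
\int_0^\infty\big|\E\langle e,b(\Phi_t(x,R+g))-b(\Phi_t(x',R+g))\rangle\big|\,dt\le C_1 .
\end{equation}
Choose points $x_1,x_2$ and an integer $m\geq 1$ with $m\langle e,b(x_1)-b(x_2)\rangle>C_1+2$. Let $x_0$ lie in the support of $\nu$. For $i=1,2$ take $\psi_i\in C_c^\infty((0,m);\R^d)$ such that
\[
\psi_i(t)=x_i-x_0-tb(x_i)\qquad\text{for }t\in[\ep,m-\ep].
\]
This control holds the solution near $x_i$ on $[\ep,m-\ep]$. Since $b$ is bounded and $\psi_i(m)=0$, Gronwall's lemma gives $\Phi_m(x_0,\psi_i)\to x_0+mb(x_i)$ as $\ep\to0$. Fix a small $\ep$. By continuity of $\Phi_m$, there is a neighborhood $\Gamma$ of $(x_0,0)$ in $\T\times C([0,m];\R^d)$ on which
\[
\langle e,\Phi_m(x,w+\psi_1)-\Phi_m(x,w+\psi_2)\rangle\ge C_1+1 .
\]
The number $p_1=\bp((\overline Y_0,B)\in\Gamma)$ is positive, because $R^0$ is independent of $\cf_0$ and has full support.

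After time $m$, the two solutions $Y^i=\Phi(\overline Y_0,B+\psi_i)$ are driven by the same increments. Conditioning on $\cf_m$ and using \eqref{eq:C1}, we get
\begin{equation}\label{eq:gap}
\E\big[\1_\Gamma(\overline Y_0,B)\,\langle e,Y^1_n-Y^2_n\rangle\big]\ge p_1\qquad\text{for all }n\ge m .
\end{equation}

\smallskip\noindent
\emph{Step 2.} Let $\Xi=\Xi_1-\Xi_2$, where
\[
\Xi_i=\1_\Gamma(\overline Y_0,B-\psi_i)\exp\Big(\int_0^\infty\langle\tilde\psi_i,dW\rangle-\tfrac12\|\tilde\psi_i\|^2\Big).
\]
The functions $\tilde\psi_i$ vanish on $\R_-$, so we can apply the Cameron--Martin formula conditionally on $\cf_0$. It shows that $\E[\Xi|\cf_0]=0$, and that the left side of \eqref{eq:gap} equals
\[
\E[\Xi S_n]=\sum_{j\ge1}\E[P_j\Xi\;P_jS_n].
\]
For $j>m$ the indicator in $\Xi_i$ is $\cf_{j-1}$-measurable. Hence, by \eqref{eq:tail},
\[
\|P_j\Xi_i\|_2\le C\|\tilde\psi_i\1_{[j-1,j]}\|\le Cj^{-3/2-H},
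\]
and so $\sum_j\|P_j\Xi\|_2<\infty$. On the other hand $\|P_jS_n\|_2\le\sum_k\|P_0X_k\|_2$, and for each fixed $j\ge1$ we have $\|P_jS_n\|_2\to\varsigma$ as $n\to\infty$. If $\varsigma=0$, dominated convergence gives $\E[\Xi S_n]\to0$, which contradicts \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rough}]
For $H<1/2$ we have $r(1-H)>1/2$ for every $r\ge1$. The convergence follows from Propositions \ref{prop:general} and \ref{prop:hannan}, applied to the coordinates of the displacement. If $\langle e,b\rangle$ is not constant, then $\langle e,De\rangle>0$ by Lemma \ref{lem:nondeg}. If it is constant, then $\langle e,Y_t-y_0-vt\rangle=\langle e,B_t\rangle$, and so $\langle e,De\rangle=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}(i) and (ii)]
The coordinates of $\Phi_1(x,w)-x-\mu w_1$ are observables whose responses have zero gradient at $0$. Lemma \ref{lem:proj} with $r=2$ and \eqref{eq:max} give (i), as in \eqref{eq:error}.

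The function $v(F)-F$ is a stationary mean of $b$, so it is bounded on $\R^d$. Hence the entire function $\langle e,v(F)\rangle$ is not constant, and $r<\infty$. Proposition \ref{prop:general} gives the three limits in (ii). In the third case $r\ge2$. Then $\langle e,b\rangle$ is not constant, since otherwise the gradient of $\langle e,v(F)\rangle$ would be $e$. So $\varsigma>0$ by Lemma \ref{lem:nondeg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}(iii)]
\emph{The scalar case.} Suppose first that $b$ is smooth. Then $\partial_FY^F_T=\int_0^TJ_{s,T}\,ds$, where $J_{s,T}=\exp\int_s^Tb'(Y^F_u)\,du>0$. For $s\le T-\delta$,
\[
J_{s,T}\ge e^{-\ell\delta}\,\partial_x\Phi_{T-s-\delta}\big(Y^F_{s+\delta},\theta_{s+\delta}B+F\iota\big).
\]
The positive function $\partial_x\Phi_t(\cdot,w)$ has mean one on the circle. Decompose $R^s$ as in Lemma \ref{lem:kicks}, and condition on everything except the first kick. Lemma \ref{lem:doeblin} gives $\E J_{s,T}\ge p_0e^{-\ell\delta}$. Therefore
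\[
\E\,(Y^F_T-Y^0_T)\ge p_0e^{-\ell\delta}(T-\delta)F,\qquad F>0.
\]
By approximation this also holds for Lipschitz $b$. Dividing by $T$, and letting $T\to\infty$ and then $F\to0$, we obtain $\mu\ge p_0e^{-\ell\delta}$.

\smallskip\noindent
\emph{The divergence free case.} Each map $\Phi_t(\cdot,w)$ preserves the uniform law on $\T$. By Lemma \ref{lem:erg}, this is the stationary law for every $F$. Thus $v(F)-F$ is constant.

\smallskip\noindent
\emph{A singular mobility.} Let $\T^2=(\R/2\pi\Z)^2$. We first find a diffeomorphism $\phi$ of $\T^2$, smoothly isotopic to the identity, such that the mean $\mathsf M$ of the matrix $(\nabla\phi)^{-1}$ has negative determinant.

Let $\chi$ be the area preserving map obtained by applying, in this order, the shears $y_1\mapsto y_1+\sin y_2$, $y_2\mapsto y_2+a_1\cos y_1$ and $y_1\mapsto y_1+a_2\cos y_2$. The mean over $y_2$ of its first component is
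\[
y_1+a_2\big(ca_1\sin y_1+O(a_1^2)\big),\qquad c=\frac1{2\pi}\int_0^{2\pi}\sin u\,\sin(\sin u)\,du>0.
\]
For small $a_1>0$ and then large $a_2$, its derivative $\tau(y_1)$ is negative somewhere. Choose a smooth periodic $k>0$ such that $k\tau$ has negative mean, and normalize it so that $1/k$ has mean one. Then $k=f'\circ f^{-1}$ for a circle diffeomorphism $f$. Let $\phi$ be the inverse of $\chi\circ(f\times\mathrm{id})$. Since $\chi$ preserves area, $\mathsf M$ is the mean of $\nabla\chi(y)\operatorname{diag}(k(y_1),1)$. Its second column is $(0,1)^\top$, and its upper left entry is the mean of $k\tau$. So $\det\mathsf M<0$.

Now conjugate $\phi$ by the translations in a fine grid. Visit these conjugates in turn for equal times, moving quickly from the identity and back along the isotopies, and then run the whole sequence in reverse. This gives a smooth family $\phi_\vartheta$, even and $2\pi$-periodic in $\vartheta$, such that the mean over $\vartheta$ of $(\nabla\phi_\vartheta(y))^{-1}$ is as close to $\mathsf M$ as we wish, uniformly in $y$. Define on $\R^2\times\R$
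\[
b(x,\vartheta)=\omega\,\big((\partial_\vartheta\phi_\vartheta)(\phi_\vartheta^{-1}(x)),\,1\big).
\]
Write $F=(F',F_3)$ and $x=\phi_\vartheta(y)$. The noiseless flow of $b+F$ becomes
\[
\dot\vartheta=\omega+F_3,\qquad\dot y=(\nabla\phi_\vartheta(y))^{-1}\big(F'-F_3\,\partial_\vartheta\phi_\vartheta(y)\big).
\]
The term containing $F_3$ is odd in $\vartheta$, and $x-y$ is bounded. Put $\mathsf M_*=\operatorname{diag}(\mathsf M,1)$ and $e_3=(0,0,1)$. Take $T$ large and then $\omega$ large, and average over the fast variable $\vartheta$. For every initial point and all $|F|=1$, the mean velocity over $[0,T]$ is then within $\frac12|\mathsf M_*F|$ of $\omega e_3+\mathsf M_*F$.

Add the noise $\ep B$. The asymptotic velocity equals the stationary expectation of the mean velocity over $[0,T]$. So, by Gronwall's lemma, for small $\ep$ we have
\[
|v(F)-\omega e_3-\mathsf M_*F|<|\mathsf M_*F|\qquad\text{for }|F|=1 .
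\]
Thus $v(\cdot)$ has Brouwer degree $-1$ at $\omega e_3$ on the unit ball. On large balls its degree is $1$, because $v(F)-F$ is bounded. Its Jacobian therefore takes both signs, and it vanishes at some $F$. By self-similarity, the drift $\ep^{-1/H}(b+F)$ with noise $B$ has singular mobility.
\end{proof}

\section{Proof of Theorem \ref{thm:hom}}\label{sec:hom}

Let $T=\ep^{-1/H}$ and $Y_t=X^\ep_{t/T}/\ep$. We again write $B$ for the rescaled fBm. Then
\begin{equation}\label{eq:slow}
dY_t=b(Y_t)\,dt+F_t\,dt+dB_t,\qquad F_t=T^{H-1}a(T^{-H}Y_t).
\end{equation}
Call a process \emph{negligible} if its supremum over $[0,T]$, divided by $T^H$, tends to $0$ in probability. Let $L=\lceil T^{\ep'}\rceil$ with $\ep'>0$ small. The exponents $C$ in the factors $L^C$ below do not depend on $\ep'$. Define
\[
\Psi(g)=\E\,b(\Phi_L(0,R+g)),\qquad\Psi'(g)=\nabla_F\Psi(g+F\iota)\big|_{F=0}.
\]

Let $u$ be $\frac12$-H\"older on $[0,L]$. Adding $\int_0^\cdot u$ to $R$ amounts to adding to $dW$ the nonanticipating drift given by the fractional derivative
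\[
u^*(s)=C\Big(u(s)s^{1/2-H}+(H-\tfrac12)\int_0^s\frac{u(s)-u(s')}{(s-s')^{H+1/2}}\,ds'\Big).
\]
It satisfies
\begin{equation}\label{eq:ustar}
\|u^*\|_{L^2[0,L]}\le CL^2\big(|u(0)|+|u|_{1/2}\big).
\end{equation}
As $b$ is bounded, the Cameron--Martin formula bounds the first and second derivatives of $\Psi$ in such directions by a constant times the product of the corresponding norms \eqref{eq:ustar}, uniformly in $g$.

\smallskip\noindent
\emph{Step 1: freezing the force.} Condition on $\cg_t$ and put $u(s)=F_{t+s}-F_t$. This process is adapted and vanishes at $0$. Its $\frac12$-H\"older seminorm on $[0,L]$ is $O(L/T)$ in $L^2$. Adding an adapted drift $u^*$ to $dW$ changes the law of $W$ by at most $(\E\int|u^*|^2)^{1/2}$ in total variation, by Girsanov's theorem and Pinsker's inequality. So we may replace $F_{t+s}$ by $F_t$. Proposition \ref{prop:forget} then allows us to replace the initial point $Y_t$ by $0$. Expanding $\Psi(M^t+F_t\iota)$ to first order, we get
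\[
\E[b(Y_{t+L})|\cg_t]=\Psi(M^t)+\Psi'(M^t)F_t+O\big(L^CT^{-1}+e^{-cL}+L^CT^{2H-2}\big)
\]
in $L^1$, uniformly in $t$. The time integral of the error is negligible.

The integral of $b(Y_{t+L})-\E[b(Y_{t+L})|\cg_t]$ is also negligible. Indeed, along each arithmetic progression of step $L$, the integrand is a bounded martingale difference sequence. Doob's inequality gives the bound $O(\sqrt{TL})$ in $L^2$, and $H>1/2$. Hence, up to a negligible process,
\begin{equation}\label{eq:expansion}
\int_0^tb(Y_s)\,ds=\int_0^t\Psi(M^s)\,ds+\int_0^t\Psi'(M^s)F_s\,ds .
\end{equation}

\smallskip\noindent
\emph{Step 2: the first integral.} It depends neither on $a$ nor on the initial point. Apply \eqref{eq:expansion} with $a=0$ and $Y_0=0$, and use Theorem \ref{thm:smooth}(i) with $v=0$. This shows that the first integral equals $(\mu-I)B_t$ up to a negligible process.

\smallskip\noindent
\emph{Step 3: the second integral.} The process $\Psi'(M^s)$ is stationary and bounded by $CL^C$. Its mean tends to $\mu-I$, by \eqref{eq:deriv} applied to the coordinates of $G(x,w)=b(x)$.

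For $t\ge1$, let $N$ be the part of $M^0$ that comes from the increments of $W$ before time $-t$. By \eqref{eq:mvn}, $N$ is smooth, and $|N'(0)|+|N'|_{1/2}$ is $O(Lt^{H-1})$ in $L^2$ on $[0,L]$. The path $M^0-N$ is independent of $\cg_{-t}$. By \eqref{eq:ustar}, the covariances of the entries of $\Psi'(M^s)$ at lag $t$ are therefore $O(L^Ct^{H-1})$.

Cut $[0,T]$ into blocks of length $T^{1/4}$. The average of $\Psi'(M^s)$ over a block differs from its mean by $O(L^CT^{(H-1)/8})$ in $L^2$. The oscillation of $a(T^{-H}Y_s)$ on a block is $O(T^{1/4-H})$ in $L^2$. For small $\ep'$, the second integral in \eqref{eq:expansion} thus equals $(\mu-I)\int_0^tF_s\,ds$ up to a negligible process.

\smallskip
Inserting Steps 2 and 3 into \eqref{eq:slow} and undoing the scaling, we find
\[
\sup_{t\le1}\Big|X^\ep_t-x_0-\mu\int_0^ta(X^\ep_s)\,ds-\mu B_t\Big|\to0\quad\text{in probability}.
\]
Gronwall's lemma completes the proof. \qed

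\section{Proof of Theorem \ref{thm:ratchet} and Corollary \ref{cor}}\label{sec:ratchet}

For Theorem \ref{thm:ratchet}(i) we may take $d=1$. Let
\[
\Gamma(s,t)=\tfrac12\big((s+t)^{2H}-s^{2H}-t^{2H}\big)
\]
be the covariance of adjacent increments of $B$ of lengths $s$ and $t$. For $p,q\ne0$ put
\[
J(p,q)=\int_0^\infty\!\!\int_0^\infty\exp\Big(-\tfrac12p^2s^{2H}-\tfrac12q^2t^{2H}-pq\,\Gamma(s,t)\Big)\,ds\,dt .
\]
By \eqref{eq:lnd}, $J$ is finite and continuous. It is symmetric, and $J(xp,xq)=|x|^{-2/H}J(p,q)$ for $x\ne0$.

\begin{lemma}\label{lem:cubic}
Let $b=\lambda\sum_kb_ke^{ikx}$ be a real trigonometric polynomial with $b_0=0$. As $\lambda\to0$,
\[
v=\lambda^3\sum_{k_1+k_2+k_3=0}b_{k_1}b_{k_2}b_{k_3}\,k_1k_3\,J(k_1,-k_3)+O(\lambda^4),
\]
where the sum runs over nonzero integers.
\end{lemma}

\begin{proof}
Take $y_0=0$ and put $V_t=Y_t-B_t$. By Lemma \ref{lem:erg}, $v$ is the limit of
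\[
\E\,b(Y_t)=\lambda\sum_kb_k\,\E\big[e^{ikB_t}e^{ikV_t}\big].
\]
Substitute three times the identity
\[
e^{iqV_t}=1+iq\lambda\sum_kb_k\int_0^te^{ikB_s}e^{i(q+k)V_s}\,ds .
\]
With $q_l=k_1+\dots+k_l$, $s_1=t$ and $s_{p+1}=0$, the terms of order $p\le3$ are
\[
\lambda^p\prod_{l\le p}b_{k_l}\prod_{l<p}(iq_l)\int_{t>s_2>\dots>s_p>0}\E\exp\Big(i\sum_{l\le p}q_l(B_{s_l}-B_{s_{l+1}})\Big)\,ds_2\cdots ds_p .
\]
The remainder has the same form with $p=4$ and an extra factor $e^{iq_4V_{s_4}}$ under the expectation. Only terms with $q_1,\dots,q_{p-1}\ne0$ contribute. Conditioning on $\cg_{s_4}$ and using \eqref{eq:lnd}, we see that the remainder is $O(\lambda^4)$ uniformly in $t$.

By \eqref{eq:lnd} again, the terms with $p\le3$ and $q_p\ne0$ vanish as $t\to\infty$. The remaining terms of order two converge to
\[
\lambda^2\sum_kik|b_k|^2\int_0^\infty e^{-k^2s^{2H}/2}\,ds=0.
\]
In those of order three we have $q_1=k_1$ and $q_2=-k_3$, which gives the stated sum.
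\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratchet}(i)]
For $m\ge3$, the triples in Lemma \ref{lem:cubic} are the permutations of $\pm(1,m,-m-1)$. For each of them $b_{k_1}b_{k_2}b_{k_3}=-m(m+1)/8$. Hence
\[
c_{H,m}=\frac{m(m+1)}2\Big(m(m+1)J(m,m+1)+(m+1)J(1,m+1)-mJ(1,-m)\Big).
\]
With $\ep=1/m$, this has the sign of
\[
\Sigma(\ep)=(1+\ep)J(1,1+\ep)+\ep(1+\ep)J(\ep,1+\ep)-\ep J(-\ep,1).
\]
Let $I_n=\int_0^\infty t^ne^{-t^{2H}/2}\,dt$. Then $J(1,1)=I_1$, and an integration by parts gives $I_{2H}=I_0/H$. Write $J(p,q)=I_0^2|pq|^{-1/H}+E(p,q)$. The substitution $s=|p|^{-1/H}u$ gives
\[
E(p,q)=|p|^{-1/H}\iint e^{-(u^{2H}+q^2t^{2H})/2}\big(e^{-pq\Gamma(s,t)}-1\big)\,du\,dt .
\]
For $q$ near $1$, \eqref{eq:lnd} bounds the integrand by $|pq\Gamma(s,t)|e^{-c(u^{2H}+t^{2H})}$. As $\ep\to0$,
\begin{multline}\label{eq:Sigma}
\Sigma(\ep)=I_1+o(1)+\big(1-\tfrac1H+o(1)\big)I_0^2\,\ep^{2-1/H}\\+\ep(1+\ep)E(\ep,1+\ep)-\ep E(-\ep,1).
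\end{multline}
It remains to find the behavior of $E$ as $p\to0$ and $q\to1$.

If $H<1/2$, then $|\Gamma(s,t)|\le t^{2H}/2$, and $\Gamma(s,t)\to-t^{2H}/2$ as $s\to\infty$. Dominated convergence gives
\[
E(p,q)\sim p\,|p|^{-1/H}I_0^2/(2H).
\]
By \eqref{eq:Sigma}, $\Sigma(\ep)\sim I_0^2\ep^{2-1/H}\to+\infty$.

If $H>1/2$, then $0\le\Gamma(s,t)\le Ht(s+t)^{2H-1}$, and $|p|^{2-1/H}\Gamma(s,t)\to Htu^{2H-1}$. In particular $pq\Gamma(s,t)\to0$. Dominated convergence gives
\[
pE(p,q)\to-I_1\int_0^\infty Hu^{2H-1}e^{-u^{2H}/2}\,du=-I_1 .
\]
By \eqref{eq:Sigma}, $\Sigma(\ep)\to I_1-2I_1<0$.
\end{proof}

To pass from weak potentials to generic ones, we use analyticity in the drift.

\begin{lemma}\label{lem:analytic}
Let $H>1/2$ and $b^\lambda=f_0+\lambda f_1$, where $f_0,f_1$ are real trigonometric polynomial vector fields. Then the velocity of $b^\lambda$ is a real analytic function of $\lambda\in\R$.
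\end{lemma}

\begin{proof}
Fix $\lambda_0\in\R$. Use Lemma \ref{lem:kicks} with $u_i=(i-1)\delta$ and a small $\delta$, and condition on $R'$ and $M^0$. One step of the resulting Markov chain has the form
\[
y=x+w_\delta+z+A(z,\lambda),\qquad z\sim\mathcal N(0,s_0^2I),
\]
where $A$ is the value at time $\delta$ of the solution of $\dot A_t=b^\lambda(x+w_t+z\psi_0(t)+A_t)$, $A_0=0$.

Trigonometric polynomials are bounded on strips. So for small $\delta$, the map $A$ is holomorphic and $O(\delta)$ on $\{|\operatorname{Im}z|<1,\ |\lambda-\lambda_0|<1\}$, uniformly in real $x$ and $w$. By Cauchy's estimate and the contraction principle, for real $y$ the step equation has a solution $z(y,\lambda)=y-x-w_\delta+O(\delta)$ that is holomorphic in $\lambda$. The transition density is the Gaussian density at $z(y,\lambda)$ divided by $\det(I+\partial_zA)$. It therefore extends holomorphically in $\lambda$, with modulus at most $C\exp(-c|y-x-w_\delta|^2)$.

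The corresponding complex kernels $K_\lambda$ on $\T$ are thus holomorphic and uniformly bounded in total variation. By analytic continuation they have total mass one. By Lemma \ref{lem:doeblin} and Cauchy's estimate, there is a deterministic disc around $\lambda_0$ on which they contract complex measures of mass zero by the factor $1-p_0/2$. If $\pi$ has mass one and $\pi_0$ is the uniform law, we get
\[
\|\pi K_\lambda-\pi_0\|_{\rm TV}\le(1-p_0/2)\|\pi-\pi_0\|_{\rm TV}+C .
\]
Iterating, we see that the functions $\lambda\mapsto\E\,b^\lambda(Y_{n\delta})$ extend holomorphically to this disc and are bounded uniformly in $n$. For real $\lambda$ they converge to the velocity. Vitali's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratchet}(ii)]
The quantity $\E\,\nabla U(Y_L)$ is continuous in $U\in C^2(\T)$. By Lemma \ref{lem:erg}, it converges to the velocity uniformly on bounded subsets of $C^2(\T)$. So the velocity is continuous in $U$, and the set in question is open.

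By part (i), this set contains a trigonometric polynomial $U_*$. Let $U$ be any trigonometric polynomial. By Lemma \ref{lem:analytic}, the velocity for the potential $U+\lambda(U_*-U)$ is analytic in $\lambda$, and it is nonzero at $\lambda=1$. Hence it is nonzero for all small $\lambda\ne0$. Trigonometric polynomials are dense in $C^2(\T)$, so the set is dense.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Put $T_n=n\alpha_n$ and $g=f-b$. Expanding the squares gives
\[
Q_n(f)-Q_n(b)=\frac1n\sum_{k=0}^{n-1}\big(|f|^2-|b|^2\big)(Y_{t_k})-\frac2{T_n}\sum_{k=0}^{n-1}\langle g(Y_{t_k}),Y_{t_{k+1}}-Y_{t_k}\rangle .
\]
Take $\lambda\in(1/2,H)$. On $[t_k,t_{k+1}]$, the seminorm $|Y|_\lambda$ is $O(\alpha_n^{H-\lambda})$ in every $L^p$. Young's estimate gives
\[
\Big|\int_{t_k}^{t_{k+1}}\langle g(Y_t)-g(Y_{t_k}),dY_t\rangle\Big|\le C\alpha_n^{2\lambda}|Y|_\lambda^2 .
\]
So replacing the two sums by the corresponding integrals over $[0,T_n]$ causes an error $O(\alpha_n^{2H-1})$ in every $L^p$. By the Borel--Cantelli lemma, this error tends to $0$ almost surely. The integrals over unit intervals are observables, again by Young's estimate, and the last incomplete interval contributes $o(T_n)$ almost surely. The claim now follows from Theorem \ref{thm:response}.
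\end{proof}

\end{document}
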